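\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\newcommand{\unif}{\stackrel{{\scriptscriptstyle ?}}{=}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\goal}{\mathit{goal}}

\begin{document}
\title{Schematic Unification Is Decidable When Recursion Has Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Schematic Unification and Recursion of Infinite Order}
\institute{}
\maketitle

\begin{abstract}
Schematic unification asks whether equations over indexed variables remain unifiable however often some recursive definitions are unfolded. We associate a group with each such problem, in which two paths are equal whenever they lead to the same variable. If every recursion loop has infinite order in this group, then unifiability is decidable and the most general unifier has a computable finite presentation. The definitions may be mutually recursive and may use several index shifts, provided that no right-hand side is a variable. Our algorithm never computes in the group. For indices written in unary it uses exponential space, which is optimal. For fragments given by group-valued weights on argument positions, our condition is the exact boundary of decidability, assuming two constants and no recursion through unary symbols alone. When every variable occurs at a single depth the problem is PSPACE-complete, and one exceptional variable makes it undecidable.
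\end{abstract}

\section{Introduction}
Consider the equation $L_0\unif R_0$ together with the recursive definitions
\[L_i\mapsto g(X_i,Y_i,L_{i+1}),\qquad R_i\mapsto g(s(X_{i+1}),s(s(Y_{i+1})),R_{i+1}).\]
Each unfolding yields a larger first-order unification problem with more variables, and we would like to solve all of them at once. Write $x,y,t$ for the argument positions of $g$, and $s$ for that of the unary symbol. The variable $X_{i+1}$ is reached along $t^{i+1}x$ on the left and along $t^ixs$ on the right. Declaring paths to the same variable equal gives the relations $tx=xs$ and $ty=ys^2$. In the group they define, the recursion step $t$ has infinite order. Adding the equation $X_0\unif Y_0$ forces $x=y$, and hence $t=1$. It also forces $X_{2i}=Y_i$, although $X$ and $Y$ are generated at the same pace. Conflicts of this kind can encode Collatz-like iterations~\cite{DLR}. We show that the whole sequence of problems can be solved as long as recursion keeps infinite order.

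Such sequences arise when cut-elimination by resolution~\cite{BL} is applied to proofs with induction~\cite{CLL,LL}. A refutation must then unify terms with an unbounded number of shared variables and record the unifier in finite form. Cerna~\cite{Cerna21,Cerna} isolated this task as \emph{schematic unification}. His algorithm treats \emph{uniform} definitions, and its completeness rests on a bound on the stored variables called \emph{$\infty$-stability}. He left open how to treat non-uniform and mutually recursive definitions, and how to construct the unifier.

We answer both questions for \emph{torsion-free} problems, those whose recursion loops have infinite order in the path group (Definition~\ref{def:tf}). Throughout, no right-hand side of a definition is a variable, and indices are written in unary.
\begin{itemize}
\item One algorithm terminates on every problem in exponential space, never gives a wrong answer, and decides all torsion-free problems. When it reports unifiability, a finite presentation of the most general unifier can be computed (Theorems~\ref{thm:term}--\ref{thm:mgu}).
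\item Torsion-free unifiability is EXPSPACE-complete (Theorem~\ref{thm:exp}). If every variable occurs at a single depth, it is PSPACE-complete, and most general common instances are schemata of the same kind (Theorem~\ref{thm:bal}). Exempting one variable makes this fragment undecidable (Theorem~\ref{thm:one}).
\item Any assignment of group elements to argument positions defines a fragment. If the signature has two constants and recursion through unary symbols alone is excluded, each such fragment is either torsion-free or undecidable (Theorem~\ref{thm:dich}).
\end{itemize}
The central step is Theorem~\ref{thm:lag}. The group shows that the different recursions have consistent relative speeds, but gives no bound on these speeds. Linear algebra on unification derivations then replaces them by exponentially bounded integers, whatever the group may be.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:group} introduces the path group. Section~\ref{sec:clo} relates unifiability to a closure on an infinite graph, and Section~\ref{sec:prop} bounds this closure. Section~\ref{sec:alg} contains the algorithm, Section~\ref{sec:lim} the matching limits, and Section~\ref{sec:con} some open problems.

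\subsection{Related work}
Primal grammars~\cite{HG} are an established formalism for term schemata with decidable unification, but their restrictions on variables exclude the sharing studied here~\cite{Cerna}. For term schemata containing primitive recursive arithmetic, unification is undecidable~\cite{LL}. The closest positive results are Cerna's~\cite{Cerna21,Cerna}. Our class contains problems that are not $\infty$-stable (Example~\ref{ex:chain}) and problems that are not uniform. We do not claim that it contains every $\infty$-stable problem.

Infinite sequences of shifted equations also occur in cycle unification~\cite{BHW} and in the halting problem for one binary Horn clause. Devienne~\cite{Dev} decided the latter for linear goals, using graphs weighted by index shifts. Devienne, Leb\`egue and Routier~\cite{DLR} proved it undecidable in general by encoding Conway's functions~\cite{Conway} with lists read at different speeds. Both of our undecidability proofs adapt their encoding.

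Paths in unification graphs have been studied in~\cite{LeC,CH}, and Latch~\cite{Latch} connects unification with the fundamental groupoid. We know of no earlier use of the order of group elements as a decidability criterion for schemata. Our remaining tools are classical: the closure of Paterson and Wegman~\cite{PW}, arithmetic progressions in unary automata~\cite{Chrobak}, and periodic least models of Horn theories with a successor~\cite{CI}. The hardness proofs combine the simulation of gates by unification~\cite{DKM} with the usual simulation of space-bounded machines by periodic specifications~\cite{Orlin,MHRS}.

\section{Preliminaries}\label{sec:pre}
Terms are built from a first-order signature and variables $X_j$, where $X$ is a \emph{variable symbol} and $j\in\mathbb N$ is an \emph{index}. The term $\sh_d(t)$ results from adding $d$ to every index in $t$. The root of a term has depth $0$.

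\begin{definition}[Schematic Unification Problem~\cite{Cerna}]
A \emph{substitution schema} $\Theta$ assigns a \emph{base term} $t_X$ to each of finitely many \emph{defined} symbols $X$, and maps $X_j$ to $\sh_j(t_X)$. All other symbols are \emph{free}. A \emph{problem} $\U_\Theta$ consists of $\Theta$ and a finite set $\U$ of equations. Its \emph{instances} are $\U^0=\U$ and $\U^{m+1}=\U^m\Theta$. It is \emph{unifiable} if every instance has a unifier in finite terms.
\end{definition}

We assume that no base term is a variable. The \emph{size} $n\geq2$ of a problem is the number of symbol occurrences in $\U$ and the base terms, plus the sum of their indices. In our lower bounds, the only defined variable in $t_X$ is a single $X_c$. Such schemata are \emph{uniform} in the sense of~\cite{Cerna}, and \emph{primitive} if always $c=1$.

In $\U^m$, defined variables occur only at depth at least $m$. The instances therefore converge to equations $\U^\infty$ between possibly infinite terms in the free variables. A \emph{limit unifier} solves $\U^\infty$ by assigning finite or infinite terms to its variables. It is \emph{most general} if every limit unifier is an instance of it. We present limit unifiers as follows.

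\begin{definition}[Periodic Substitution]
A \emph{periodic substitution} is a finite union of single bindings $x\mapsto t$ and families $\{X_{a+pi}\mapsto\sh_i(t)\mid i\geq0\}$ with $p\geq1$. No variable may be bound twice, and there may be no infinite chain of variable-to-variable bindings. It denotes the map obtained by unfolding its bindings indefinitely.
\end{definition}

\begin{example}\label{ex:chain}
Let $L_i\mapsto f(X_{i+1},L_{i+1})$, $R_i\mapsto f(s(X_i),R_{i+1})$ and $\U=\{L_0\unif R_0\}$. A most general limit unifier is $\{X_{1+i}\mapsto s(X_i)\mid i\geq0\}$. For the $m$th instance, the store of~\cite{Cerna} retains the whole chain $X_m\unif s(X_{m-1}),\dots,X_1\unif s(X_0)$, so the problem is not $\infty$-stable.
\end{example}

\section{The Path Group}\label{sec:group}
We first represent all instances by one graph.

\begin{definition}[Graph of a Problem]
The \emph{types} of $\U_\Theta$ are its free symbols and the occurrences of function symbols in $\U$ and the base terms. A defined symbol $X$ is identified with the topmost occurrence in $t_X$.

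For each occurrence $q$ of a symbol $f$ and each argument position $k$, the \emph{type graph} has an edge from $q$ with \emph{letter} $(f,k)$. If the argument is a variable $Y_c$, the edge leads to $Y$ and has \emph{shift} $c$. Otherwise it leads to the topmost occurrence in the argument and has shift $0$.

A \emph{node} $q_j$ is a type with an index. An edge from $q$ to $q'$ with shift $c$ induces edges from $q_j$ to $q'_{j+c}$. The \emph{root} of a side of an equation is that side if it is a variable, and otherwise $q_0$ for its topmost occurrence $q$. The graph $\Gamma$ consists of the nodes reachable from the roots. Types with no node in $\Gamma$ are discarded.
\end{definition}

There are at most $n$ types, and the shifts and root indices sum to at most $n$. A node whose type is not a free symbol is a \emph{function node}. It has a head symbol and children. The paths from the root of a side, called \emph{root paths}, are the positions of the limit of that side. A root path ends in the node $X_j$ exactly when some instance has the variable $X_j$ at this position.

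\begin{definition}[Path Group]
Take one further letter for each equation of $\U$. An \emph{address} of a node is the letter of an equation followed by the letters of a root path from one of its sides to the node. The \emph{path group} $G$ is generated by all letters, subject to $\alpha=\beta$ whenever $\alpha$ and $\beta$ are addresses of the same variable, free or defined.
\end{definition}

A node other than a variable has exactly one incoming edge, or else is the root of exactly one side. Hence all addresses of any node $u$ have the same value $\lambda(u)\in G$. An edge with letter $z$ from $u$ to $v$ satisfies $\lambda(v)=\lambda(u)z$.

\begin{definition}[Torsion-Free Problem]\label{def:tf}
A \emph{loop} is the word read along a simple cycle of the type graph. A problem is \emph{torsion-free} if every loop has infinite order in $G$.
\end{definition}

Other elements of $G$ may have finite order. A \emph{weighting} maps the letters into some group so that all addresses of each variable have the same weight. Weightings are the homomorphisms from $G$. Thus a problem is torsion-free iff some weighting gives every loop infinite order.

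\begin{example}\label{ex:tf}
Ordinary unification problems have no loops and are torsion-free. So are the following, where the equation letters have trivial weight.
\begin{enumerate}
\item Example~\ref{ex:chain}, with integer weights $0,1$ for the arguments of $f$ and $-1$ for $s$.
\item Example~8 of~\cite{Cerna}, where $L_i\mapsto f(f(X_i,f(X_{i+1},X_i)),L_{i+1})$ and $L_0\unif f(Y_0,f(Y_1,Y_0))$. With weights $2,1$ for $f$, the variables $L_i$, $Y_i$, $X_i$ have weights $i$, $i+2$, $i+4$.
\item The mutual recursion $L_i\mapsto g(X_i,R_{i+1},L_{i+2})$, $R_i\mapsto g(Y_i,L_{i+1},R_{i+2})$ with $L_0\unif R_0$, using weights $0,1,2$.
\item The opening example, with $x=1$, $t=s=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $y=\left(\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right)$. No abelian weighting works here, since it would give $s=t=s^2$.
\end{enumerate}
\end{example}

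Call a problem \emph{progressive} if every cycle of its type graph has positive total shift. In a progressive problem each node has finitely many root paths. A simple cycle of shift $0$ gives a closed path in $\Gamma$, so its loop is trivial in $G$. Hence torsion-free problems are progressive.

\section{The Unification Closure}\label{sec:clo}
\begin{definition}[Closure]
The \emph{closure} $\sim$ is the least equivalence on $\Gamma$ that relates the two roots of each equation and is closed under \emph{decomposition}: if $u\sim v$ are function nodes with the same head, then their $k$th children are related for every $k$. A \emph{clash} is a pair of related function nodes with different heads. An \emph{occurs cycle} is a sequence $u_0,\dots,u_{r-1}$, $r\geq1$, in which some child of each $u_i$ is related to $u_{(i+1)\bmod r}$.
\end{definition}

\begin{lemma}\label{lem:basic}
If $u\sim v$, then $\lambda(u)=\lambda(v)$. If there is no clash, then mapping each free variable to the unfolding of its class in $\Gamma/{\sim}$ is a most general limit unifier. Here classes without function nodes are read as distinct variables.
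\end{lemma}
\begin{proof}
The relation $\lambda(u)=\lambda(v)$ satisfies the closure conditions, which gives the first claim. The stated map sends the unfolding of every node to the unfolding of its class, so it is a limit unifier. For any limit unifier $\theta$, having the same unfolding under $\theta$ also satisfies the closure conditions. Thus $\theta$ assigns a term to each class, compatibly with heads and children. It is obtained from the stated map by instantiating the classes without function nodes.\qed
\end{proof}

The occurs check needs more care, because $\Gamma$ identifies a defined variable with its definition and an instance does not. For $L_i\mapsto f(X_i,L_{i+1})$, the equation $L_0\unif L_1$ has an occurs cycle although every instance is unifiable.

\begin{lemma}\label{lem:inst}
\begin{enumerate}
\item[(a)] A problem with no clash and no occurs cycle is unifiable.
\item[(b)] A unifiable problem has no clash.
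\item[(c)] A unifiable progressive problem with finite $\sim$-classes has no occurs cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $m$ and consider the finitely many classes reached by positions of $\U^m$. If $C$ is reached by a non-variable position with head $f$ and argument classes $C_1,\dots,C_k$, put $t(C)=f(t(C_1),\dots,t(C_k))$. Otherwise let $t(C)$ be a fresh variable. This is unambiguous since there is no clash, and well-founded since there is no occurs cycle. Map each variable of $\U^m$ to the term of its class. By induction, every subterm of $\U^m$ is then mapped to the term of its class, so we have a unifier.

(b) Let $\theta_m$ be a most general unifier of $\U^m$. Choose a root path for each node $u$, and for large $m$ let $T_m(u)$ be the subterm of $\U^m\theta_m$ at this position. For sequences of terms, write $S_m\approx T_m$ if there is a constant $c$ such that they agree down to depth $m-c$ for all large $m$.

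The subterm of $\U^m$ at any fixed root path to $u$ agrees with the unfolding of $u$ down to depth $m-O(1)$. Hence, up to $\approx$, the sequence $T_m(u)$ does not depend on the chosen path, and its arguments are the sequences of the children of $u$. The relation $T_m(u)\approx T_m(v)$ therefore satisfies the closure conditions and contains $\sim$. This excludes a clash.

(c) Suppose that $u_0,\dots,u_{r-1}$ is an occurs cycle whose edges spell the word $\pi$. By the proof of (b), the subterm of $T_m(u_0)$ at $\pi$ is $\approx T_m(u_0)$. So for each $k$, the term $T_m(u_0)$ contains the path $\pi^k$ once $m$ is large.

Let $\sim_m$ be the usual unification closure on the positions of $\U^m$, which identifies occurrences of the same variable. Its quotient is acyclic, and $T_m(u_0)$ is, up to renaming, the unfolding of one of its classes~\cite{PW}. The path $\pi^k$ thus visits more than $k$ distinct $\sim_m$-classes. Positions related by $\sim_m$ lead to nodes related by $\sim$. Hence all positions in the visited classes lead into the $\sim$-classes of $u_0,\dots,u_{r-1}$. These contain finitely many nodes, each with finitely many root paths. This bounds $k$ independently of $m$, a contradiction.\qed
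\end{proof}

\section{Properties of Torsion-Free Problems}\label{sec:prop}
In this section the problem is progressive. For a node $u=q_j$ we write $u+c$ for $q_{j+c}$.

\subsection{Covering the Graph by Rays}
For each type $p$ on a cycle, fix a simple cycle starting at $p$. Let $\pi_p$ be its loop and $b_p\in\{1,\dots,n\}$ its shift.

\begin{definition}[Tracks, Rays, Components]
A \emph{track} is a nonempty set $T=\{p_j\in\Gamma\mid j\equiv r\pmod{b_p}\}$ with $p$ on a cycle. We put $b_T=b_p$ and $\pi_T=\pi_p$. A \emph{ray} of $T$ is a nonempty set of the form
\[\{q_j\mid q_j\text{ is reachable from }T,\ j\equiv s\pmod{b_T}\}.\]
Nodes on no ray are \emph{core} nodes. Join two tracks if some node is reachable from both, and number the resulting \emph{components} $1,\dots,K$. Every non-core node $u$ belongs to one component $\kappa(u)$, and its children belong to the same one.
\end{definition}

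\begin{lemma}\label{lem:rays}
There are at most $n^2$ tracks and $n^4$ rays. Each ray of $T$ has the form $\{u+mb_T\mid m\geq0\}$ and contains a node of index at most $3n^3$ with a root path shorter than $2n^2$. Core nodes and their children have index at most $n$. Rays, components and core nodes are computable in polynomial time.
\end{lemma}
\begin{proof}
The counts are immediate. A track is closed under adding $b_T$, by going round its cycle. So is each of its rays, by shifting a path that starts in the track.

Take a shortest root path that visits $T$ and ends in a given ray of $T$. For each node on it, record the type, the index modulo $b_T$, and whether $T$ has been visited so far. No record repeats, since cutting out the part between two repetitions leaves a path of the same kind. So the path has at most $2n^2$ nodes and ends at an index at most $n+2n^3\leq3n^3$.

A root path to a core node repeats no type. Even when extended by one edge it uses no edge of the type graph twice, so it ends at an index at most $n$. Everything can now be computed by searching the nodes of index at most $3n^3$ and intersecting pairs of arithmetic progressions.\qed
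\end{proof}

In particular, for $j\geq3n^3$ we have $q_j\in\Gamma$ iff $q_{j+n!}\in\Gamma$, and these two nodes lie on the same rays.

\subsection{Bounding the Lag}
\begin{definition}[Rates and Lag]
A \emph{rate vector} is a vector $\rho$ of $K$ positive integers. The \emph{height} of a node $u=q_j$ is $h(u)=\rho_{\kappa(u)}\,j$, or $0$ if $u$ is a core node. The \emph{lag} of $\rho$ is $\sup\{|h(u)-h(v)| : u\sim v\}$.
\end{definition}

\begin{example}
Let $L_i\mapsto f(X_i,L_{i+1})$, $R_i\mapsto f(Y_i,f(Z_i,R_{i+1}))$ and $L_0\unif R_0$. There are two components, and $X_{2i}\sim Y_i$. The lag of $(1,1)$ is infinite, while that of $(1,2)$ is finite.
\end{example}

For a non-core node $u$, let $\mathbf x(u)\in\mathbb Z^K$ have the index of $u$ in coordinate $\kappa(u)$ and zeros elsewhere. For a core node let $\mathbf x(u)=0$. Put $\mathbf d(u,v)=\mathbf x(u)-\mathbf x(v)$. In the $\ell_1$-norm, $\mathbf x$ has size at most $n$ at a root and changes by at most $n$ along an edge.

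We \emph{name} each core node by itself and each other node by one ray containing it. The \emph{link} of a pair $(u,v)$ is its pair of names. There are at most $n^4+n(n+1)\leq2n^4$ names, and so at most $4n^8$ links.

\begin{lemma}\label{lem:rational}
For a torsion-free problem there is $\rho^*\in\mathbb Q^K$ with no zero entry such that, for $u\sim v$, the number $\rho^*\cdot\mathbf d(u,v)$ depends only on the link of $(u,v)$.
\end{lemma}
\begin{proof}
For a track $T$ with first node $t$, put $\gamma_T=\lambda(t)\pi_T\lambda(t)^{-1}$. This element has infinite order, and $\lambda(t+mb_T)=\lambda(t)\pi_T^m=\gamma_T^m\lambda(t)$. Following a path multiplies $\lambda$ on the right. Therefore
\begin{equation}\label{eq:shift}
\lambda(u+b_T)=\gamma_T\,\lambda(u)\quad\text{for every $u$ reachable from $T$.}
\end{equation}

Call $T$ and $T'$ \emph{commensurable} if some nonzero power of $\gamma_T$ is a nonzero power of $\gamma_{T'}$. This is an equivalence on a finite set. For each of its classes we can thus choose one element $\delta$ and integers $e_T\neq0$ with $\delta=\gamma_T^{e_T}$ for all $T$ in the class. Put $r_T=1/(e_Tb_T)$. We claim that for all tracks and all integers $m,m'$,
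\begin{equation}\label{eq:rate}
\gamma_T^m=\gamma_{T'}^{m'}\quad\text{implies}\quad r_T\,mb_T=r_{T'}\,m'b_{T'}.
\end{equation}
If one exponent is zero, so is the other. Otherwise the tracks are commensurable. Raising both sides to the power $e_Te_{T'}$ gives $\delta^{me_{T'}}=\delta^{m'e_T}$. As $\delta$ has infinite order, $m/e_T=m'/e_{T'}$, which proves the claim.

If $u$ is reachable from both $T$ and $T'$, then computing $\lambda(u+b_Tb_{T'})$ in two ways by~\eqref{eq:shift} gives $\gamma_T^{b_{T'}}=\gamma_{T'}^{b_T}$. By~\eqref{eq:rate}, $r_T=r_{T'}$. So $r_T$ depends only on the component of $T$, and we take these numbers as the entries of $\rho^*$.

Let two related pairs have the same link, consisting of a ray of $T$ and a ray of $T'$. They can be written $(u,v)$ and $(u+mb_T,v+m'b_{T'})$ with $m,m'\in\mathbb Z$. Lemma~\ref{lem:basic} and~\eqref{eq:shift} give $\lambda(u)=\lambda(v)$ and $\gamma_T^m\lambda(u)=\gamma_{T'}^{m'}\lambda(v)$. Hence $\gamma_T^m=\gamma_{T'}^{m'}$, and by~\eqref{eq:rate} the pairs have the same value of $\rho^*\cdot\mathbf d$. If a name in the link is a core node, the same argument with the corresponding exponent equal to zero shows that the two pairs coincide.\qed
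\end{proof}

The exponents $e_T$ come from an arbitrary group, and the lemma gives no bound on them. We now remove this dependence. Put
\[M=2^{4n^8}n,\qquad B=n^4(3M)^{n^2+1}.\]

\begin{theorem}[Small Lag]\label{thm:lag}
Every torsion-free problem has a rate vector whose entries and lag are at most $B$.
\end{theorem}
\begin{proof}
We may assume $K\geq1$, since otherwise all heights are zero. List the pairs of $\sim$ so that each is reflexive, is the pair of roots of an equation, or follows from earlier pairs by symmetry, transitivity or decomposition. In these five cases the vector $\mathbf d$ of the pair is, respectively,
\begin{equation}\label{eq:five}
0,\qquad\mathbf e,\qquad-\mathbf d_1,\qquad\mathbf d_1+\mathbf d_2,\qquad\mathbf d_1+\mathbf e.
\end{equation}
Here $\mathbf d_1,\mathbf d_2$ are the vectors of the premises, and $\mathbf e$ is an integer vector with $\|\mathbf e\|_1\leq2n$.

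Going through the list, we assign a vector $\mathbf c_\ell$ to each link $\ell$ that occurs, and we collect a set $Z\subseteq\mathbb Z^K$. For the current pair, with link $\ell$, obtain $\hat{\mathbf c}$ from its expression in~\eqref{eq:five} by replacing the vector of each premise by the vector assigned to the link of that premise. If $\ell$ is new, set $\mathbf c_\ell=\hat{\mathbf c}$. Otherwise add $\hat{\mathbf c}-\mathbf c_\ell$ to $Z$. By induction, the $i$th new link receives a vector of norm at most $2^in$. Thus $\|\mathbf c_\ell\|_1\leq M$ for all $\ell$, and the members of $Z$ have norm at most $3M$.

Say that $\eta\in\mathbb Q^K$ \emph{fits} a pair with link $\ell$ if $\eta\cdot\mathbf d=\eta\cdot\mathbf c_\ell$. By linearity, if $\eta$ fits the premises of a pair, then $\eta\cdot\mathbf d=\eta\cdot\hat{\mathbf c}$ for that pair. Two inductions along the list now give the following.
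\begin{enumerate}
\item[(i)] Every $\eta\in Z^\perp$ fits every pair. Indeed, $\eta\cdot\hat{\mathbf c}=\eta\cdot\mathbf c_\ell$ at each step.
\item[(ii)] The vector $\rho^*$ fits every pair and lies in $Z^\perp$. It fits the first pair of a link because $\mathbf c_\ell=\hat{\mathbf c}$ there, and it fits the later ones by Lemma~\ref{lem:rational}. For the later ones we obtain $\rho^*\cdot\hat{\mathbf c}=\rho^*\cdot\mathbf d=\rho^*\cdot\mathbf c_\ell$.
\end{enumerate}

By Cramer's rule, $Z^\perp$ has a basis of integer vectors with entries at most $(3M)^K$ in absolute value. The product of the $K$ coordinates of a vector in $Z^\perp$ is a polynomial of degree $K$ in its coefficients over this basis. By (ii) this polynomial is nonzero, so it is nonzero for some coefficients in $\{0,\dots,K\}$. We obtain an integer vector $\eta\in Z^\perp$ with $0<|\eta_k|\leq K^2(3M)^K$ for all $k$.

Let $\rho_k=|\eta_k|$. Then $h(u)=|\eta\cdot\mathbf x(u)|$. For $u\sim v$ with link $\ell$, claim (i) yields
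\[|h(u)-h(v)|\leq|\eta\cdot\mathbf d(u,v)|=|\eta\cdot\mathbf c_\ell|\leq K^2(3M)^KM\leq B.\tag*{\qed}\]
\end{proof}

\section{Unifiability of Torsion-Free Problems}\label{sec:alg}
Fix a progressive problem and a rate vector $\rho$ with entries at most $B$. Put $\Delta=nB$, and call two nodes \emph{near} if their heights differ by at most $\Delta$. Any two roots are near, and every edge raises the height by an amount between $0$ and $\Delta$.

\begin{definition}[Local Theories]
Take propositional atoms $u\equiv v$ and $u\rhd v$ for all near nodes $u,v$. The Horn theory $\Hc_\rho$ has the following clauses, where in 1 and 2 we keep those whose atoms all exist.
\begin{enumerate}
\item The facts $u\equiv u$, the facts $u\equiv v$ for the roots of each equation, and symmetry, transitivity and decomposition for $\equiv$.
\item The facts $u\rhd v$ for all edges from $u$ to $v$, and the implications from each of $u\rhd v\rhd w$, \ $u\equiv v\rhd w$ and $u\rhd v\equiv w$ to $u\rhd w$.
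\item For each instance of transitivity or decomposition for $\equiv$ whose premises exist but whose conclusion does not, the clause that the premises are not all true.
\end{enumerate}
The theory $\Hc^+_\rho$ also contains $\neg(u\rhd u)$ for all $u$, and $\neg(u\equiv v)$ for near function nodes with different heads.
\end{definition}

\begin{lemma}\label{lem:horn}
$\Hc_\rho$ is satisfiable iff the lag of $\rho$ is at most $\Delta$. In that case $\equiv$ is $\sim$ in its least model, and $\Hc^+_\rho$ is satisfiable iff there is no clash and no occurs cycle.
\end{lemma}
\begin{proof}
In any model, clauses 1 and 3 make $\equiv$ an equivalence satisfying the closure conditions. So it contains $\sim$, and the lag is at most $\Delta$. Conversely, suppose the lag is at most $\Delta$. Interpret $\equiv$ as $\sim$, and $u\rhd v$ as the existence of a nonempty path from the class of $u$ to that of $v$. This is a model of $\Hc_\rho$. It is a model of $\Hc^+_\rho$ if there is no clash and no occurs cycle.

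A model of $\Hc^+_\rho$ clearly excludes clashes. An occurs cycle would give a closed chain of true atoms, at least one of them of the form $u\rhd v$. While the chain has two or more atoms, pick a highest node on it. Its two neighbours lie at most $\Delta$ below it, so they are near each other. The two atoms at this node can thus be merged into one true atom, which uses $\rhd$ if either of them does. We end with a true atom $u\rhd u$, a contradiction.\qed
\end{proof}

The local theories are periodic. Put $\Lambda=3n^3\Delta\cdot n!\cdot\prod_k\rho_k$, and let \emph{layer} $k$ consist of the nodes with $k\Lambda\leq h(u)<(k+1)\Lambda$. Each layer has $2^{n^{O(1)}}$ nodes. Nodes outside layer $0$ have index at least $3n^3$. By the remark after Lemma~\ref{lem:rays}, the map
\[\tau(u)=u+\Lambda/\rho_{\kappa(u)}\]
is a bijection from layer $k$ to layer $k+1$ for every $k\geq1$. It preserves types and edges and raises heights by $\Lambda$. Assign each atom to the layer of its lower node. An interpretation is then a sequence $S_0,S_1,\dots$ of sets of atoms. Using $\tau$, we regard $S_1,S_2,\dots$ as subsets of one finite set.

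\begin{lemma}\label{lem:sat}
Satisfiability of $\Hc_\rho$ and of $\Hc^+_\rho$ is decidable in space $2^{n^{O(1)}}$. If $\Hc_\rho$ is satisfiable, its least model is an ultimately periodic sequence whose prefix and period are computable.
\end{lemma}
\begin{proof}
The heights in one clause differ by at most $2\Delta<\Lambda$, so its atoms lie in one layer or in two consecutive layers. For $k\geq1$, the map $\tau$ takes the clauses with lowest layer $k$ onto those with lowest layer $k+1$. The models are therefore the sequences with $(S_0,S_1)\in R_0$ and $(S_k,S_{k+1})\in R$ for all $k\geq1$. Here $R_0$ and $R$ are relations given by clause sets constructible in exponential time. Such a sequence exists iff some $R$-path from an admissible $S_1$ repeats a set. This path can be guessed step by step in exponential space, and Savitch's theorem removes the nondeterminism.

Any infinite $R$-path from $S_k$, $k\geq1$, can replace the tail of a model. So in the least model, $S_{k+1}$ is the least $R$-successor of $S_k$ that starts an infinite $R$-path. This is a computable function of $S_k$. Likewise, $(S_0,S_1)$ is the least pair in $R_0$ that extends to a model. We iterate until a set repeats.\qed
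\end{proof}

\begin{algorithm}
\DontPrintSemicolon
\lIf{some cycle of the type graph has shift $0$}{\Return \textsf{Torsion}}
compute the rays and the components $1,\dots,K$\;
\For{$\rho\in\{1,\dots,B\}^K$}{
 \If{$\Hc_\rho$ is satisfiable}{
  \lIf{$\Hc^+_\rho$ is satisfiable}{\Return \textsf{Unifiable}}
  \Return \textsf{NotUnifiable}\;
 }
}
\Return \textsf{Torsion}\;
\caption{Unification for torsion-free problems}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} accepts any problem and needs no weighting as input.

\begin{theorem}[Termination]\label{thm:term}
Algorithm~\ref{alg} terminates on every problem of size $n$ and uses space $2^{n^{O(1)}}$.
\end{theorem}
\begin{proof}
There are finitely many vectors $\rho$, each of polynomial bit length. Apply Lemmas~\ref{lem:rays} and~\ref{lem:sat}.\qed
\end{proof}

\begin{theorem}[Soundness]
On every problem, the answers \textsf{Unifiable} and \textsf{NotUnifiable} are correct.
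\end{theorem}
\begin{proof}
When one of them is given, the problem is progressive and some $\rho$ has finite lag (Lemma~\ref{lem:horn}). Only finitely many nodes have any given height, so all classes are finite. By Lemma~\ref{lem:inst}, the problem is unifiable iff it has no clash and no occurs cycle. By Lemma~\ref{lem:horn}, this holds iff $\Hc^+_\rho$ is satisfiable.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:compl}
Algorithm~\ref{alg} answers \textsf{Torsion} only if some loop has finite order in the path group. Hence it decides unifiability of torsion-free problems.
\end{theorem}
\begin{proof}
A torsion-free problem is progressive. By Theorem~\ref{thm:lag} and Lemma~\ref{lem:horn}, some $\Hc_\rho$ tested by the algorithm is satisfiable.\qed
\end{proof}

\begin{theorem}[Construction of the Unifier]\label{thm:mgu}
Whenever Algorithm~\ref{alg} answers \textsf{Unifiable}, one can compute a periodic substitution that denotes a most general limit unifier. In particular, this holds for every unifiable torsion-free problem.
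\end{theorem}
\begin{proof}
Compute the least model of the satisfiable theory $\Hc_\rho$. Choose $l\geq1$ with $S_{k+l}=S_k$ for all $k\geq l$. Let \emph{block} $m$ consist of layers $ml,\dots,(m+1)l-1$. By Lemma~\ref{lem:horn}, for nodes outside block $0$ we have $u\sim v$ iff $\tau^l(u)\sim\tau^l(v)$.

Assign each class to the block of its lowest node. Heights in a class differ by at most $\Delta$. So for $m\geq2$, the map $\tau^l$ takes the classes of block $m$ bijectively to those of block $m+1$. Name them $Z^1_m,\dots,Z^r_m$ accordingly, with fresh symbols. Give individual fresh names to the finitely many classes of blocks $0$ and $1$.

Bind each free variable to the name of its class. Bind the name of each class with head $f$ to $f$ applied to the names of its child classes. By Lemma~\ref{lem:basic}, these bindings denote a most general limit unifier.

The children of a class of block $m$ are classes of blocks $m-1$, $m$ or $m+1$. Hence the bindings of $Z^a_3,Z^a_4,\dots$ form one family. A free variable $X_j$ of block $3$ has a class $Z^a_m$ with $m\in\{2,3\}$. Together with its images under the powers of $\tau^l$ it gives the family $X_{j+pi}\mapsto Z^a_{m+i}$, where $p=l\Lambda/\rho_{\kappa(X_j)}$. Only finitely many bindings remain.\qed
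\end{proof}

\begin{example}
In Example~\ref{ex:tf}(2), let $A_i=f(X_i,f(X_{i+1},X_i))$. The equation gives $L_2\sim A_0$. From $L_{i+2}\sim A_i$ we obtain $X_i\sim A_{i+2}\sim L_{i+4}$ and $X_{i+1}\sim A_{i+3}$. A most general limit unifier is $\{Y_0\mapsto A_0,\ Y_1\mapsto A_1\}\cup\{X_i\mapsto A_{i+2}\mid i\geq0\}$.
\end{example}

\section{Complexity and the Boundary of Decidability}\label{sec:lim}
\subsection{Simulating Horn Programs}
\begin{definition}[Balanced Problem]
A problem is \emph{balanced} if each variable has the same depth at all of its occurrences in all instances.
\end{definition}
Balanced problems are torsion-free: give every letter the integer weight $1$.

For the reductions we use \emph{systems}. A system is a finite set of equations in free variables, each marked \emph{single} or \emph{repeated}. A repeated equation $s\unif t$ stands for all its shifts, and we display it with a running index $i$. We replace it by $L_0\unif R_0$, with fresh symbols defined by
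\[L_i\mapsto\mathit{cons}(\sh_i(s),L_{i+1}),\qquad R_i\mapsto\mathit{cons}(\sh_i(t),R_{i+1}).\]
The result is a primitive problem. Its closure is that of the infinite system together with the classes $\{L_i,R_i\}$, which cause no clash or occurs cycle.

A system is \emph{graded} if there are integer weights $w(f,k)$, offsets $o(X)$ and numbers $w(e)$ with the following property: whenever $X_j$ occurs in an equation $e$ at a path $\pi$, we have $w(e)+w(\pi)=j+o(X)$. Giving the arguments of $\mathit{cons}$ the weights $0,1$ then shows that the problem is torsion-free. Suppose moreover that all $w(f,k)$ are $1$ and all $w(e)$ are nonnegative. Wrap both sides of $e$ in $w(e)$ copies of a unary symbol, and in one more if $e$ is single. Then $X_j$ always has depth $j+o(X)+1$, so the problem is balanced.

A \emph{program} consists of finitely many facts $\alpha(j)$ and rules
\[\alpha_1(i+c_1)\wedge\dots\wedge\alpha_k(i+c_k)\rightarrow\alpha(i+c)\qquad(i\geq0),\]
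where $k\geq1$ and $j,c,c_1,\dots,c_k\in\mathbb N$. One predicate, $\goal$, occurs in no premise. We require the relation from premises to conclusions of rule instances to be acyclic.

To translate a program, number the premises of all its rules $1,\dots,s$. For each predicate $\alpha\neq\goal$ take the repeated equations
\[P^\alpha_i\unif g(P^{\alpha,1}_i,\dots,P^{\alpha,s}_i),\qquad Q^\alpha_i\unif g(Q^{\alpha,1}_i,\dots,Q^{\alpha,s}_i).\]
Add $P^{\goal}_i\unif a$ and $Q^{\goal}_i\unif a'$ for distinct constants $a,a'$. A fact $\alpha(j)$ becomes the single equation $P^\alpha_j\unif Q^\alpha_j$. A rule as above, with premise numbers $r_1,\dots,r_k$, becomes
\[P^\alpha_{i+c}\unif P^{\alpha_1,r_1}_{i+c_1},\qquad Q^{\alpha_l,r_l}_{i+c_l}\unif P^{\alpha_{l+1},r_{l+1}}_{i+c_{l+1}}\ \ (1\leq l<k),\qquad Q^{\alpha_k,r_k}_{i+c_k}\unif Q^\alpha_{i+c}.\]

\begin{lemma}\label{lem:sim}
This system is graded, with $w(g,r_l)=c-c_l$. Its closure has no occurs cycle, and has a clash iff the program derives some $\goal(j)$.
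\end{lemma}
\begin{proof}
For the grading, give $P^\alpha,Q^\alpha$ offset $0$ and $P^{\alpha,r},Q^{\alpha,r}$ offset $w(g,r)$.

Call $P^\alpha_j,Q^\alpha_j$ the \emph{terminals} of the atom $\alpha(j)$, and the pairs $(P^{\alpha,r}_j,Q^{\alpha,r}_j)$ its \emph{switches}. When the terminals are related, decomposition closes the switches. Each rule instance connects one switch of each premise in series between the terminals of its conclusion, and no switch is used twice.

Consider the equivalence generated by the equations and by the switches of the derivable atoms. It is contained in the closure, by induction on derivations. It never relates terminals of different atoms. It relates the two terminals of an atom iff that atom is a fact or the conclusion of a rule instance with derivable premises, that is, iff it is derivable. It is therefore closed under decomposition and equals the closure. The claim about clashes follows. An edge between classes with function nodes leads from a premise to a conclusion, so there is no occurs cycle.\qed
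\end{proof}

\subsection{Exact Complexity}
We describe a deterministic Turing machine by a local rule $\delta$ that computes the next content of a cell from the contents of that cell and its two neighbours. The state is stored in the scanned cell. Three blanks produce a blank.

\begin{theorem}\label{thm:exp}
Under the promise that the input is torsion-free, unifiability is EXPSPACE-complete. Hardness holds for primitive problems whose torsion-freeness is witnessed by an integer weighting.
\end{theorem}
\begin{proof}
Membership follows from Theorems~\ref{thm:term}--\ref{thm:compl}. For hardness, take an exponential-space machine with initial configuration $y_1\cdots y_t$. Choose $m=2^k\geq8$, with $k$ polynomial in $t$, so that the head stays within distance $m/4$ of the input. Let $x_0,\dots,x_m$ be blank, let $x_{m+j}=y_j$ for $1\leq j\leq t$, and put
\[x_{i+m+t+1}=\delta(x_i,x_{i+1},x_{i+2})\qquad(i\geq0).\]
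From position $m/2+1$ on, this sequence lists the successive configurations in rows of length $m+t$ with blank ends.

Use one predicate for each cell content. The facts are $\mathit{init}(m)$ and $y_j(m+j)$. The rules are $\mathit{init}(i+1)\to\mathit{init}(i)$, \ $\mathit{init}(i)\to\mathit{blank}(i)$,
\[x(i)\wedge y(i+1)\wedge z(i+2)\to\delta(x,y,z)(i+m+t+1),\]
and $x(i)\to\goal(i)$ for accepting contents $x$. This program is acyclic, and derives a goal atom iff the machine accepts.

The system of Lemma~\ref{lem:sim} contains exponential indices $m+c$, which we must eliminate. Replace each such $X_{m+c}$ by $X^+_c$. For each symbol $X$ concerned, put $D^k=X$ and $E^k=X^+$. With fresh symbols $C^l,D^l,E^l$ for $0\leq l<k$, add the repeated equations
\[E^0_i\unif D^0_{i+1},\qquad D^l_i\unif g_l(D^{l+1}_i,C^l_i),\qquad E^l_i\unif g_l(C^l_i,E^{l+1}_i).\]
Decomposing the pairs $E^l_i\sim D^l_{i+2^l}$ gives exactly $C^l_i\sim D^{l+1}_{i+2^l}$ and $E^{l+1}_i\sim C^l_{i+2^l}$. Among the variables of $D^{l+1}$ and $E^{l+1}$, these generate exactly $E^{l+1}_i\sim D^{l+1}_{i+2^{l+1}}$. By induction, the only effect on the rest of the system is $X^+_i\sim X_{i+m}$. The new edges lead from level $l$ to level $l+1$, so no new clash or occurs cycle arises.

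The system remains graded, with weights $0,2^l$ for $g_l$ and offsets $o(D^l)=o(X)$ and $o(C^l)=o(E^l)=o(X)+2^l$. It has polynomial size. By Lemma~\ref{lem:inst}, its problem is unifiable iff the machine does not accept. Since EXPSPACE is closed under complement, the claim follows.\qed
\end{proof}

\begin{theorem}\label{thm:bal}
Unifiability of balanced problems is PSPACE-complete, and hardness holds for primitive schemata. For a unifiable balanced problem, the most general common instances of its equations are the limits of variables under a computable substitution schema, and this presentation is again balanced.
\end{theorem}
\begin{proof}
For hardness, take a polynomial-space machine and one predicate for each pair of a cell and a content. Facts at time $0$ describe the input. Rules from time $i$ to time $i+1$ apply $\delta$ and derive $\goal$ from accepting contents. All weights in Lemma~\ref{lem:sim} are then $1$, and all $w(e)$ are $0$ or $1$. We obtain a balanced primitive problem that is unifiable iff the machine does not accept.

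For membership, observe that every node has a unique depth and that $\sim$ relates only nodes of equal depth. So there is no occurs cycle, and by Lemma~\ref{lem:inst} it suffices to search for a clash. The partition at depth $d+1$ is generated by decomposing the partition at depth $d$.

Along a ray of $T$, each step raises the index by $b_T$ and the depth by $|\pi_T|\leq n$. A ray thus has at most one node at each depth, and each depth has at most $2n^4$ nodes. For $d\geq2n^2$, Lemma~\ref{lem:rays} shows that $d\bmod n!$ determines whether a ray has a node at depth $d$. The index of this node is an affine function of $d$ whose coefficients have polynomially bounded numerators and denominators.

Whether two such nodes coincide, and whether a node at depth $d+1$ is a given child of a node at depth $d$, is decided by their types and a linear equation in $d$. Such an equation holds for all $d$ or for at most one, and that one is polynomially bounded. Beyond a polynomial threshold, the nodes at depths $d$ and $d+1$, described by their rays, and the edges between them therefore depend only on $d\bmod n!$. The pair of $d\bmod n!$ and the partition at depth $d$ then evolves deterministically in a set of size $2^{n^{O(1)}}$. A first clash must occur within exponential depth. We find it in polynomial space by generating one depth after another, with indices in binary.

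If there is no clash, the quotient graph is periodic from some depth $d_0$ on, with some period $l$. Name the classes at depth $d_0+r+li$, where $0\leq r<l$, by variables $Z^{r,1}_i,Z^{r,2}_i,\dots$ in accordance with this period. Their children have index $i$ or $i+1$. Give each earlier class its own symbol with index $0$. Defining each symbol with a head by that head and its children gives a substitution schema. Every variable occurs only at the depth of its class, and Lemma~\ref{lem:basic} applies.\qed
\end{proof}

\subsection{A Dichotomy}
We use the following theorem of Conway~\cite{Conway}. Given a function $\varphi$ on the positive integers for which $\varphi(j)/j$ is periodic, and given $j_0$, it is undecidable whether iterating $\varphi$ from $j_0$ reaches $1$. If $p$ is the period, there are positive integers $p_r$ with
\[\varphi(r+pi)=\varphi(r)+p_ri\qquad(2\leq r\leq p+1,\ i\geq0).\]
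For $j\geq2$, the iteration reaches $1$ from $j$ iff it does so from $\varphi(j)$. Hence it reaches $1$ from $j_0$ iff the undirected edges $\{j,\varphi(j)\}$, $j\geq2$, connect $j_0$ with $1$.

\begin{definition}[Weighted Fragment]
Let $w$ map the argument positions of a signature $\Sigma$ into a group. A word of argument positions is \emph{branching} if it contains a position of a symbol of arity at least $2$. The fragment $\mathcal F_w$ consists of the problems over $\Sigma$ whose loops are all branching and for which $w$, with trivial weights on the equation letters, is a weighting.
\end{definition}
A loop that is not branching only generates an infinite word of unary symbols, with no free variable.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\Sigma$ contain two distinct constants. If no branching word has trivial weight, then every problem in $\mathcal F_w$ is torsion-free, and unifiability in $\mathcal F_w$ is decidable in exponential space. Otherwise it is undecidable, even for the uniform problems in $\mathcal F_w$.
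\end{theorem}
\begin{proof}
Every positive power of a branching loop is branching. In the first case all loops therefore have infinite order, and Theorems~\ref{thm:term}--\ref{thm:compl} apply.

In the second case let $\pi$ be branching with $w(\pi)=1$. Rotating $\pi$ conjugates its weight, so we may assume that it starts with $(f,k)$, where $f$ has another position $k'$. Let $\langle x,y\rangle$ be the term with $y$ at the path $\pi$, with $x$ at $(f,k')$, and with a constant $a$ in all remaining arguments. Following~\cite{DLR}, for $2\leq r\leq p+1$ take
\[L^r_i\mapsto\langle X_{i+r},L^r_{i+p}\rangle,\qquad R^r_i\mapsto\langle X_{i+\varphi(r)},R^r_{i+p_r}\rangle,\qquad L^r_0\unif R^r_0.\]
Add $\langle X_{j_0},a\rangle\unif\langle a,a\rangle$ and $\langle X_1,a\rangle\unif\langle a',a\rangle$, where $a'\neq a$ is a constant. Defined variables always have weight $1$, and every $X_j$ has weight $w(f,k')$. So the problem lies in $\mathcal F_w$.

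Its $m$th instance decomposes into $X_{j_0}\unif a$, \ $X_1\unif a'$, the equations $X_j\unif X_{\varphi(j)}$ for $2\leq j\leq pm+1$, and equations between defined variables that occur nowhere else. All instances are unifiable iff $j_0$ is not connected with $1$.\qed
\end{proof}

For instance, positive integer weights always give a decidable fragment. Depth modulo a fixed number never does, given two constants and a binary symbol. The balanced fragment does not tolerate even a single exception.

\begin{theorem}\label{thm:one}
Unifiability is undecidable for primitive problems in which one variable occurs twice, at depths $0$ and $1$, and every other variable occurs at a single depth.
\end{theorem}
\begin{proof}
Consider the system with single equations $X_{j_0}\unif a$, \ $X_1\unif a'$, \ $S^r_0\unif T^r_0$ and repeated equations
\[S^r_i\unif f(X_{i+r},S^r_{i+p}),\qquad T^r_i\unif f(X_{i+\varphi(r)},T^r_{i+p_r})\qquad(2\leq r\leq p+1).\]
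Decomposition adds exactly $S^r_{pi}\sim T^r_{p_ri}$ and $X_j\sim X_{\varphi(j)}$ for $j\geq2$. Every edge increases the index of an $S^r$ or $T^r$, or leads to a class of $X$-variables, which has no children. So there is no occurs cycle. There is a clash iff $j_0$ is connected with $1$.

For each symbol $Y$, put $Y^{[0]}=Y$ and introduce sufficiently many copies $Y^{[1]},Y^{[2]},\dots$. On the right-hand sides of the repeated equations, replace $Y_{i+c}$ by $Y^{[c-1]}_{i+1}$. The system is now graded with all weights $1$ and all offsets $0$. It thus gives a balanced problem in which each free variable of index $j$ has depth $j+1$.

Let $(V^1,W^1),\dots,(V^s,W^s)$ list all pairs $(Y^{[c+1]},Y^{[c]})$. Add the definitions
\[A_i\mapsto g(V^1_i,\dots,V^s_i,A_{i+1}),\qquad A'_i\mapsto g(W^1_i,\dots,W^s_i,A'_{i+1})\]
and the equations $Z_0\unif A_0$ and $f(Z_0,a)\unif f(A'_1,a)$. Both $A_i$ and $A'_i$ occur only at depth $i$, so $Z_0$ is the only variable with two depths. The new equations give $A_i\sim A'_{i+1}$ and hence $Y^{[c]}_i\sim Y_{i+c}$. This undoes the replacement and adds no other clash or occurs cycle. By Lemma~\ref{lem:inst}(a,b), the problem is unifiable iff $j_0$ is not connected with $1$.\qed
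\end{proof}

\section{Conclusion}\label{sec:con}
When recursion has infinite order in the path group, schematic unification is EXPSPACE-complete and its most general unifiers have computable finite presentations, also under mutual recursion. Among the weighted fragments of Theorem~\ref{thm:dich}, torsion is the only obstacle to decidability. Balanced schemata are closed under most general common instances, which makes them a candidate term language for a resolution calculus such as that of~\cite{CLL}.

An individual problem with torsion can still be easy, as the equation $L_0\unif L_1$ in Section~\ref{sec:clo} shows. It would be useful to find a criterion that admits such cases, although Theorem~\ref{thm:one} limits what is possible. We also leave open the exact complexity when indices are written in binary.

\end{document}
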